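# The Limits of Tableau Rules for Arithmetic μ-Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability in a coalgebraic μ-calculus is in ExpTime if the modalities have a tractable complete set of one-step tableau rules. Hausmann and Schröder replaced this hypothesis with a semantic one, because no such rules were known for integer weights or for non-linear arithmetic over real weights. We determine when the rules exist. For the graded μ-calculus, and for the probabilistic μ-calculus with polynomial inequalities, they do not. Every sound and complete rule set has doubly exponentially many matches to some sequents of linear size, and no equally expressive choice of modalities avoids this. For extensions of the probabilistic μ-calculus by finitely many monotone semialgebraic modalities we prove a decidable dichotomy. Tractable rules exist if each modality is a linear inequality with linear tie-breaking, and otherwise doubly exponentially many rules are needed. We also give a probabilistic μ-calculus, with modalities of unbounded arity, that meets the semantic criterion although its modal steps cannot be simulated by parity games of singly exponential size. None of the lower bounds uses a complexity assumption.

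## 1 Introduction

The coalgebraic μ-calculus [5] treats fixpoint logics over relational, weighted, probabilistic and game-based systems in one framework. Its first ExpTime satisfiability algorithm, due to Cîrstea, Kupke and Pattinson, takes a set of *one-step tableau rules* as a parameter. The rules must be sound, complete and *exponentially tractable*. In particular, the ways of applying a rule to a sequent must have codes of polynomial length.

Such rules are available for linear inequalities between probabilities [12]. Rule sets were also published for graded and Presburger modalities [16, 12], but these were later found to be incomplete [13, 8]. Hausmann and Schröder [9] dispense with rules and assume only an algorithm for *one-step satisfiability*. Their motivation is that rules seem hard to come by for integer weights and for polynomial inequalities. The journal version [10] still records that tractable rules are not known to exist in these cases.

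We ask what property of an arithmetic modality decides whether tractable rules exist. The answer is a form of convexity.

- **Integer weights.** Every logic over multigraphs that can say "between 1 and $k$ successors satisfy $A$", for some $k\ge1$, needs doubly exponentially many rules (Theorem 10). A fragment of the Presburger μ-calculus that contains $\Diamond$ has tractable rules only if it cannot count at all (Corollary 11).
- **Real weights.** An extension of the probabilistic μ-calculus by finitely many monotone semialgebraic modalities has tractable rules if all of them are *lexicographic*, that is, linear inequalities with linear tie-breaking. Otherwise it needs doubly exponentially many rules (Theorem 13). Once probability thresholds are expressible, no choice of modalities, semialgebraic or not, yields tractable rules for a curved polynomial inequality such as $x_1x_2>1/4$ (Theorem 21).
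- **Games.** A rule set describes a modal step as a game with two moves, and one might hope that longer games always suffice. For the modalities saying that $n$ events are independent fair coin tosses, the criterion of [9] applies, but parity games for the modal step need doubly exponential size (Theorem 24).

The criterion of [9] is thus strictly more general than the rule-based one, already on the main examples of that paper. Moreover, the incomplete rule sets for counting cannot be repaired within the tractable format. We know of no earlier lower bound that applies to all rule sets for these logics.

Technically, we view one-step satisfiability as a monotone Boolean function of the available successor types. A rule set is then a conjunctive normal form, to which the standard fooling set method applies. For real weights we take *essential convexity*, and the use of a gap in a non-convex set as a Boolean switch, from the work of Bodirsky, Jonsson and von Oertzen on constraint satisfaction [2]. Their NP-hardness theorem needs a gap with rational witnesses, and they give a tractable example without such witnesses [2, Remark 3.6]. Here, closure under duals removes that exception. Our upper bound iterates the linear separation argument that underlies the rules of [12]. The result on games rests on the monotone circuit lower bound for matching of Cavalar et al. [4].

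Section 2 fixes the setting, and Section 3 explains how to count rules. Sections 4 and 5 treat integer and real weights, and Section 6 treats games.

## 2 The Coalgebraic μ-Calculus and Its Rules

We fix a set functor $T$ and a *similarity type* $\Lambda$, that is, a set of modalities with finite arities. An $r$-ary $\heartsuit\in\Lambda$ denotes a *monotone predicate lifting*: a family of monotone maps $[\![\heartsuit]\!]_X:\mathcal P(X)^r\to\mathcal P(TX)$ that commutes with preimages. We assume that $\Lambda$ contains the *dual* $\overline\heartsuit$ of each $\heartsuit$, where $\overline\heartsuit(A_1,\dots,A_r)$ holds iff $\heartsuit(\overline{A_1},\dots,\overline{A_r})$ fails.

The μ-calculus over $\Lambda$ adds propositional connectives and fixpoint operators. These play no part in the modal rules, so our results apply equally to the fixpoint-free logics. We omit propositional atoms, which contribute only a clash rule.

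**Example 1.**

1. Let $\mathcal BX$ be the set of multisets $\theta:X\to\mathbb N\cup\{\infty\}$. The *graded* modality $\langle k\rangle A$ means $\theta(A)>k$, and its dual $[k]A$ means $\theta(\overline A)\le k$. We write $\Diamond=\langle0\rangle$. The *Presburger* modality $L_{a_1,\dots,a_r,b}(A_1,\dots,A_r)$, with $a_i,b\in\mathbb N$, means $\sum_i a_i\theta(A_i)>b$.
2. Let $\mathcal DX$ be the set of discrete distributions $d$ on $X$; we allow real probabilities. The *probabilistic μ-calculus* has the *threshold* modalities $d(A)>q$ for rational $q$, and their duals. Its extension with *polynomial inequalities* has the modalities $p(d(A_1),\dots,d(A_r))>b$, where $p$ has non-negative rational coefficients, and their duals.

**Definition 2 (One-step satisfiability).** A *sequent* $\Gamma$ is a finite set of literals $\heartsuit(a_1,\dots,a_r)$ in which no variable occurs twice. Let $V$ be its set of variables. A *valuation* consists of a set $X$ and a map $\tau:V\to\mathcal P(X)$. The sequent is *satisfiable over* $X$ if some $t\in TX$ lies in $[\![\heartsuit]\!]_X(\tau(a_1),\dots,\tau(a_r))$ for all its literals. Satisfiability over $Y\subseteq X$ refers to the restricted valuation.

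The *type* of $x\in X$ is $\{a\mid x\in\tau(a)\}$. A set $\Delta\subseteq V$ is *realized* if it is contained in the type of some point. A set $U\subseteq\mathcal P(V)$ carries the valuation in which each point is its own type.

By naturality, $\Gamma$ is satisfiable over $X$ iff it is satisfiable over the set of types in $X$. The criterion of [9, 10] says that the μ-calculus is in ExpTime if satisfiability of $\Gamma$ over $U$ is decidable in time $2^{\mathrm{poly}(\mathrm{size}(\Gamma))}\cdot\mathrm{poly}(|U|)$.

We often specify a sequent and a valuation together, by listing *constraints* $\heartsuit(A_1,\dots,A_r)$ with $A_i\subseteq X$. Each argument position is then understood to receive a fresh variable.

**Definition 3 (Rules [5, 13]).** A *rule* $\Gamma_0/\Delta_1\dots\Delta_m$ consists of a sequent $\Gamma_0$ and sets $\Delta_i$ of its variables, the *conclusions*. A *match* to $\Gamma$ is a rule together with an injective renaming $\sigma$ such that $\Gamma_0\sigma\subseteq\Gamma$. Its conclusions are the sets $\Delta_i\sigma$. Matches with the same set of conclusions are counted once.

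A rule set is *sound and complete* if, for all sequents $\Gamma$ and all valuations, $\Gamma$ is satisfiable iff every match to $\Gamma$ has a realized conclusion. It is *exponentially tractable* if the matches to $\Gamma$ have codes of length polynomial in $\mathrm{size}(\Gamma)$, such that validity of a code and membership in its set of conclusions are decidable in exponential time. We say that $\Lambda$ *has tractable rules* if some rule set has all these properties.

**Definition 4 (Expressibility).** A condition on $t\in TX$ and $A_1,\dots,A_r\subseteq X$ is *expressible* in $\Lambda$ if it is equivalent, uniformly in $X$, to a Boolean combination of constraints whose arguments are Boolean combinations of the $A_i$.

As $\Lambda$ is closed under duals, an expressible condition is a finite disjunction of conjunctions of constraints.

## 3 Counting Rules

**Definition 5.** We say that $\Lambda$ *needs doubly exponentially many rules* if there are $c>0$ and sequents $\Gamma_n$ with $\mathcal O(n)$ literals, over a fixed finite subset of $\Lambda$, with the following property. For all large $n$, every sound and complete rule set has at least $2^{2^{cn}}$ matches to $\Gamma_n$.

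This excludes tractable rules, however numbers are coded. It is also the largest possible order of growth, since there are only $2^{2^{|V|}}$ sets of conclusions.

**Lemma 6 (Fooling).** *Fix a valuation on $X$ and subsets $Y_1,\dots,Y_m$ of $X$. Suppose that $\Gamma$ is unsatisfiable over each $Y_i$ but satisfiable over $Y_i\cup Y_j$ whenever $i\ne j$. Then every sound and complete rule set has at least $m$ matches to $\Gamma$.*

*Proof.* For each $i$, some match has no conclusion realized in $Y_i$. If one match served for both $i$ and $j$, then it would have no conclusion realized in $Y_i\cup Y_j$. Then $\Gamma$ would be unsatisfiable over that set. ∎

For $U\subseteq\mathcal P(V)$, let $R(\Gamma,U)$ be the rule with premise $\Gamma$ whose conclusions are the sets $\Delta\subseteq V$ not realized in $U$.

**Lemma 7 (Covering).** *For each sequent $\Gamma$, let $\mathcal U_\Gamma$ be a family of subsets of $\mathcal P(V)$ over which $\Gamma$ is unsatisfiable. Suppose that every subset of $\mathcal P(V)$ over which $\Gamma$ is unsatisfiable is contained in a member of $\mathcal U_\Gamma$. Then the rules $R(\Gamma,U)$ with $U\in\mathcal U_\Gamma$ are sound and complete.*

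*Proof.* Suppose that no conclusion of $R(\Gamma,U)$ is realized in $X$. Then every type in $X$ is realized in $U$, so there is a map $f:X\to U$ such that $f(x)$ contains the type of $x$. By monotonicity and naturality, $Tf$ sends a solution of $\Gamma$ over $X$ to one over $U$. Hence there is no solution over $X$.

Conversely, if $\Gamma$ is unsatisfiable over $X$, then the types in $X$ all belong to one $U\in\mathcal U_\Gamma$. No conclusion of $R(\Gamma,U)$ is then realized in $X$. ∎

**Example 8.** For even $n\ge2$, consider the graded sequent
$$[2]a_0,\ \Diamond a_1,\ \dots,\ \Diamond a_n .$$
Let $X$ consist of the subsets of $\{1,\dots,n\}$ of size $n/2$. Let $a_0$ be false everywhere, and let $a_i$ hold at $x$ iff $i\in x$. The sequent asks for at most two successors that together cover $\{1,\dots,n\}$. It is therefore satisfiable over $Y\subseteq X$ iff $Y$ contains a complementary pair.

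The sets $Y$ that contain exactly one member of each pair satisfy the hypothesis of Lemma 6. There are $2^{\binom n{n/2}/2}$ of them. For $n=10$, a sequent of eleven literals thus needs at least $2^{126}$ matches.

**Remark 9.** Lemma 6 remains valid if renamings need not be injective, or if conclusions are arbitrary propositional formulas. It bounds the number of rule applications that a tableau procedure must have available. It does not bound the size of a refutation, which uses only one of them at each modal step.

## 4 Integer Weights

Example 8 does not depend on the particular choice of graded modalities.

**Theorem 10.** *Let $\Lambda$ be any similarity type for $\mathcal B$ in which $\theta(A)\in F$ is expressible, for some non-empty finite set $F$ of positive integers. Then $\Lambda$ needs doubly exponentially many rules.*

*Proof.* Put $k=\max F$. Write the condition as a disjunction of conjunctions of constraints. By naturality, each conjunction depends only on $\theta(A)$ and $\theta(\overline A)$. Choose one, $\beta(A)$, that holds when both values are $k$. Note that $\beta(A)$ implies $1\le\theta(A)\le k$.

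We use a set $W\subseteq\{0,1\}^n$ of size $2^{\Omega(n)}$ with the following property:

> (∗) For all disjoint non-empty $P,Q\subseteq W$ of size at most $k$, some coordinate is $1$ in all words of $P$ and $0$ in all words of $Q$.

To obtain $W$, draw $m$ words independently and uniformly. For two disjoint sets of at most $k$ draws each, a given coordinate is suitable with probability at least $4^{-k}$. So the probability that some such pair has no suitable coordinate is at most $m^{2k}(1-4^{-k})^n$. This is less than $1$ for some $m=2^{\Omega(n)}$, and in the successful case the drawn words are distinct.

Put $X=\{0,1\}\times W$, $C_j=\{j\}\times W$ and $E_i=\{(j,w)\mid w_i=j\}$. Let $\Gamma_n$ be the conjunction of $\beta(C_0)$, $\beta(C_1)$ and $\beta(E_1),\dots,\beta(E_n)$. For $Z\subseteq W$, put
$$Y_Z=(\{0\}\times Z)\cup(\{1\}\times(W\setminus Z)).$$

Suppose that a multiset $\theta$ on $Y_Z$ satisfies $\Gamma_n$. Its support is $(\{0\}\times P)\cup(\{1\}\times Q)$, where $P$ and $Q$ are disjoint, non-empty and of size at most $k$. The coordinate $i$ supplied by (∗) has $\theta(E_i)=0$, contradicting $\beta(E_i)$.

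If $Z\ne Z'$, then $Y_Z\cup Y_{Z'}$ contains both $(0,w)$ and $(1,w)$ for some $w$. Give these two points weight $k$ each. Each of the sets $C_0,C_1,E_i$ contains exactly one of them, so $\Gamma_n$ holds. Lemma 6 now gives $2^{|W|}$ matches. ∎

**Corollary 11.** *Let $\Lambda$ consist of Presburger modalities and their duals, and let $\Diamond\in\Lambda$. If in each $L_{a_1,\dots,a_r,b}\in\Lambda$ all non-zero $a_i$ exceed $b$, then $\Lambda$ has tractable rules. Otherwise it needs doubly exponentially many rules.*

*Proof.* In the first case, each $L$ is a disjunction of diamonds and its dual is a conjunction of boxes. Take the rules whose premise consists of one $L$-literal and any number of dual literals. There is one conclusion for each argument of the $L$-literal with non-zero coefficient. It contains that argument and all arguments of the dual literals with non-zero coefficient. These rules are sound and tractable. They are complete because we may give weight $1$ to one witness for each $L$-literal.

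In the second case, $0<a_i\le b$ for some modality and some $i$. Setting its other arguments to $\emptyset$ expresses $\theta(A)>k$ for $k=\lfloor b/a_i\rfloor\ge1$. Together with $\Diamond$, this expresses $\theta(A)\in\{1,\dots,k\}$. ∎

## 5 Real Weights

Let $\Sigma_r$ be the simplex of distributions on $\{0,1\}^r$. By naturality, an $r$-ary modality $\heartsuit$ for $\mathcal D$ is determined by a set $S_\heartsuit\subseteq\Sigma_r$. The constraint $\heartsuit(A_1,\dots,A_r)$ holds iff the joint distribution of the indicator functions of the $A_i$ lies in $S_\heartsuit$. Up to a permutation of coordinates, $S_{\overline\heartsuit}$ is the complement of $S_\heartsuit$ in $\Sigma_r$.

We call $\heartsuit$ *semialgebraic* if $S_\heartsuit$ is a Boolean combination of polynomial inequalities with rational coefficients. Auxiliary semialgebraic sets may have real coefficients. We use two standard facts [1]:

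- Semialgebraic subsets of a line are finite unions of points and intervals.
- A semialgebraic set that is dense in a non-empty open subset of an affine space has an interior point in that subset.

**Definition 12.** A *linear decision list* consists of affine functions $\ell_1,\dots,\ell_m$, truth values $b_j^+,b_j^-$ for each $j$, and a default truth value. On input $x$, it finds the first $j$ with $\ell_j(x)\ne0$ and returns $b_j^+$ or $b_j^-$ according to the sign. If there is no such $j$, it returns the default. A modality $\heartsuit$ is *lexicographic* if such a list defines $S_\heartsuit$ within $\Sigma_r$.

A set $S$ is *essentially convex* [2] if each segment with endpoints in $S$ has only finitely many points outside $S$.

Linear inequalities are lexicographic. So is the modality "$d(A)>\frac12$, or $d(A)=\frac12$ and $d(B)>\frac12$". Essentially convex sets have convex closures. They are preserved by finite products and by intersection with affine subspaces.

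**Theorem 13 (Dichotomy).** *Let $\Lambda$ consist of the threshold modalities and finitely many monotone semialgebraic modalities, together with their duals. If all of them are lexicographic, then $\Lambda$ has tractable rules. Otherwise $\Lambda$ needs doubly exponentially many rules. It is decidable which case holds.*

*Proof.* Since $\Lambda$ is closed under duals, Lemma 19 shows that all modalities are lexicographic iff all sets $S_\heartsuit$ are essentially convex. In that case, Lemma 20 provides the rules. Otherwise, by Lemma 18, some *pp-definable* set (Definition 14) has a non-convex closure. The thresholds express $d(A)=\frac13$, so Lemma 16 gives the lower bound.

A semialgebraic set is essentially convex iff it is dense in each segment between two of its points. This is a first-order statement about the real field, and hence decidable. ∎

We begin with the lower bound. The next two lemmas assume neither that $\Lambda$ is semialgebraic nor that it is finite.

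**Definition 14.** A *system* is a finite conjunction of conditions on variables that range over $[0,1]$. Each condition is either a non-strict linear inequality with rational coefficients, or of the form $(x_v)_{v\in\{0,1\}^r}\in S_\heartsuit$ with $\heartsuit\in\Lambda$. A set is *pp-definable* (primitive positive definable) if it is a projection of the solution set of a system.

With auxiliary variables, every system can be put into *normal form*, in which all linear conditions are of the form $x=1$ or $x+y=z$ (see the appendix).

**Lemma 15 (Simulation).** *Let $d(A)=\frac13$ be expressible in $\Lambda$, and let $\Psi$ be a system in normal form with $m$ variables and conditions in total. There are a finite set $X$, partitioned into $C_0,C_1,C_2$, a subset $E_x\subseteq X$ for each variable $x$, and a conjunction $\Gamma$ of $\mathcal O(m)$ constraints on $X$, such that:*

1. *If $d$ satisfies $\Gamma$, then $d(C_j)=\frac13$ for all $j$, and $x\mapsto d(E_x)$ solves $\Psi$.*
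2. *Every solution of $\Psi$ arises in this way.*

*The implied constant, and a finite set containing the modalities used in $\Gamma$, depend only on $\Lambda$ and the modalities that occur in $\Psi$.*

*Proof.* A constraint whose arguments are Boolean combinations of $A$ depends only on $d(A)$. So $d(A)=\frac13$ is equivalent to a single conjunction of constraints, and we may use it freely.

A point of $X$ consists of a class $j\in\{0,1,2\}$, a bit for each variable of $\Psi$, and a vector $g\in\{0,1\}^r$ for each $r$-ary modal condition of $\Psi$. Let $C_j$ be the set of points of class $j$, and $E_x$ the set of points whose $x$-bit is $1$. We impose $d(C_j)=\frac13$ for each $j$.

For $E,F\subseteq X$, let $E\doteq F$ abbreviate
$$d\big((E\cap C_j)\cup(\overline F\cap C_{j'})\big)=\tfrac13\qquad\text{for all }j\ne j'.$$
This says that $d(E\mid C_j)=d(F\mid C_{j'})$ for all $j\ne j'$. We impose $E_x\doteq E_x$ for each variable $x$, so that $d(E_x\mid C_j)=d(E_x)$ for all $j$. The conditions of $\Psi$ are translated as follows.

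- $x=1$ becomes $d(E_x\cap C_0)=\frac13$.
- $x+y=z$ becomes $d\big((E_x\cap C_0)\cup(E_y\cap C_1)\cup(\overline{E_z}\cap C_2)\big)=\frac13$. The left side equals $\frac13\big(d(E_x)+d(E_y)+1-d(E_z)\big)$.
- $(x_v)_v\in S_\heartsuit$, with associated vector $g$, becomes $\heartsuit(\{g_1=1\},\dots,\{g_r=1\})$ together with $\{g=v\}\doteq E_{x_v}$ for all $v$. The latter constraints give $d(g=v)=d(E_{x_v})$.

This proves the first claim. For the second, take a solution and let all components of a point be independent. The class is uniform, the $x$-bit is $1$ with probability $x$, and $g$ has distribution $(x_v)_v$. ∎

**Lemma 16 (Convexity).** *Let $d(A)=\frac13$ be expressible in $\Lambda$. If some pp-definable set $K$ has a non-convex closure, then $\Lambda$ needs doubly exponentially many rules.*

*Proof.* Put $\varepsilon=1/32$. We first find a pp-definable set $J$ with
$$\{0,1\}\subseteq J\subseteq[0,\varepsilon]\cup[1-\varepsilon,1].$$
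There are distinct $p,q\in\mathrm{cl}\,K$ such that the open segment between them misses $\mathrm{cl}\,K$. By compactness, there is a rational $\delta>0$ such that all points $(1-t)p+tq$ with $\varepsilon\le t\le1-\varepsilon$ have distance at least $2\delta$ from $K$, in the maximum norm. Choose rational points $p',q'$ at distance less than $\delta$ from $p,q$. Then
$$J=\{t\in[0,1]\mid\exists x\in K.\ \|x-(1-t)p'-tq'\|_\infty\le\delta\}$$
is as required.

Let $\Psi_n$ consist of $n$ disjoint copies of a normal form definition of $J$, stating that $y_1,\dots,y_n\in J$. Lemma 15 turns $\Psi_n$ into a sequent $\Gamma_n$ with $\mathcal O(n)$ literals and a valuation on a set $X$. The bits for $y_1,\dots,y_n$ assign a *word* in $\{0,1\}^n$ to each point of $X$.

Choose $W\subseteq\{0,1\}^n$ of size $2^{\Omega(n)}$ whose members have pairwise Hamming distance at least $n/4$. A greedy choice achieves this (the Gilbert bound). For $Z\subseteq W$, let $Y_Z$ consist of the points of $C_0$ with word in $Z$ and the points of $C_1\cup C_2$ with word in $W\setminus Z$.

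Suppose that a distribution $d$ on $Y_Z$ satisfies $\Gamma_n$, and put $t_i=d(E_{y_i})\in J$. The words of two independent samples from $d$ have expected distance
$$\sum_i2t_i(1-t_i)\le2\varepsilon n=n/16.$$
They therefore differ with probability at most $1/4$. The probability that they agree is at most the largest probability of a single word, so some word has probability at least $3/4$. But in $Y_Z$, each word occurs only inside $C_0$ or only outside $C_0$. It thus has probability at most $2/3$, a contradiction.

If $Z\ne Z'$, then for some $w\in W$ the set $Y_Z\cup Y_{Z'}$ contains all points with word $w$. As $0,1\in J$, the system $\Psi_n$ has a solution with $y_i=w_i$ for all $i$. The corresponding distribution satisfies $\Gamma_n$ and is concentrated on the points with word $w$. Lemma 6 gives $2^{|W|}$ matches. ∎

Convexity of closures says nothing directly about a defect hidden in a lower-dimensional subspace, which may be irrational. We use the dual modality to define such subspaces.

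**Lemma 17.** *Let $P,Q$ be disjoint semialgebraic sets with convex closures and the same affine hull $H$, of positive dimension. Then there is an affine function $\ell$, non-constant on $H$, with $\ell\ge0$ on $P$ and $\ell\le0$ on $Q$.*

*Proof.* Both closures have non-empty interior in $H$. If these interiors met, then $P$ and $Q$ would both be dense in a non-empty open set. Then $P$ would contain an open subset of it, which would meet $Q$. So the interiors are disjoint, and the separation theorem for convex sets applies. ∎

**Lemma 18.** *If all pp-definable sets have convex closures, then $S_\heartsuit$ is essentially convex for each semialgebraic $\heartsuit\in\Lambda$.*

*Proof.* Put $S=S_\heartsuit$, $\Sigma=\Sigma_r$ and $S^c=\Sigma\setminus S$. All three sets are pp-definable, the last by means of $\overline\heartsuit$.

*Claim.* If $K\subseteq\Sigma$ is non-empty, semialgebraic and pp-definable, then $\Sigma\cap\mathrm{aff}\,K$ is pp-definable.

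Indeed, $\mathrm{cl}\,K$ is convex, so it has an interior point in $\mathrm{aff}\,K$. Hence $K$ contains a ball of $\mathrm{aff}\,K$, say with centre $x_0$. For a large enough integer $N$, we have $x_0+(x-x_0)/N\in K$ for all $x\in\Sigma\cap\mathrm{aff}\,K$. Therefore
$$\Sigma\cap\mathrm{aff}\,K=\{x\in\Sigma\mid\exists x',x''\in K.\ x=Nx'-(N-1)x''\},$$
which proves the claim.

Suppose that $S$ is not essentially convex. Then some segment with endpoints in $S$ contains an interval outside $S$. Take a maximal open such interval $I$. Its endpoints lie in the closure of the part of $S$ on the segment. So there are $p,q\in S$, on either side of $I$, with $(p+q)/2\in I$.

Let $H$ have least dimension among the affine subspaces that contain $p,q$ and have a pp-definable intersection with $\Sigma$. The sets $P=S\cap H$ and $Q=S^c\cap H$ are semialgebraic and pp-definable. Both affine hulls contain $p$ and $q$, since $p,q\in P$ and $I\subseteq Q$. By the claim and minimality, both hulls equal $H$. Take $\ell$ from Lemma 17, and put
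$$K=\{x\in P\mid\exists x'\in P.\ (x+x')/2\in Q\}.$$
This set is semialgebraic and pp-definable, and it contains $p$ and $q$. For $x,x'$ as in its definition, we have $\ell(x),\ell(x')\ge0$ and $\ell(x)+\ell(x')\le0$. So $\ell$ vanishes on $K$, and $\mathrm{aff}\,K$ is a proper subspace of $H$. By the claim, this contradicts minimality. ∎

The next lemma is a variant of the classical description of convex sets with convex complement [14].

**Lemma 19.** *A semialgebraic set $S\subseteq\Sigma_r$ is defined by a linear decision list iff both $S$ and $S^c=\Sigma_r\setminus S$ are essentially convex.*

*Proof.* Let $S$ be defined by a list, and consider a segment with endpoints in $S$. If all $\ell_j$ vanish on it, then it lies in $S$. Otherwise, take the first $\ell_j$ that does not vanish on it identically. This function has at most one zero on the segment. At every other point, it has the same sign as at one of the endpoints, so that point lies in $S$. Negating all truth values gives the same conclusion for $S^c$.

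For the converse, we construct a list that is correct on $H\cap\Sigma_r$, by induction on the dimension of the affine subspace $H$. Put $P=S\cap H$ and $Q=S^c\cap H$. If either set is empty, a default value suffices; this covers dimension $0$.

If one of the sets lies in a hyperplane $\ell=0$ of $H$, begin the list with $\ell$, and assign both signs to the other set. Otherwise, begin with the function $\ell$ from Lemma 17, assigning positive values to $S$ and negative values to $S^c$. In both cases, continue with a list for $H\cap\{\ell=0\}$. ∎

It remains to construct the rules.

**Lemma 20.** *If $\Lambda$ is as in Theorem 13 and all sets $S_\heartsuit$ are essentially convex, then $\Lambda$ has tractable rules.*

*Proof.* Fix a sequent $\Gamma$. For $u\subseteq V$, let $\phi(u)\in\{0,1\}^N$ have one coordinate for each literal of $\Gamma$ and each pattern of truth values of its arguments. The coordinate is $1$ iff $u$ shows that pattern. Arities are bounded, so $N=\mathcal O(|\Gamma|)$.

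Let $K\subseteq\mathbb R^N$ be the product of the sets $S_\heartsuit$ over all literals of $\Gamma$. It is essentially convex, and $\Gamma$ is satisfiable over $U$ iff $\mathrm{conv}\,\phi[U]$ meets $K$.

A *slice* is a set $\{x\in A\cap\{0,1\}^N\mid\ell(x)>0\}$, where $A$ is the affine hull of some points of $\{0,1\}^N$ and $\ell$ is affine. The space $A$ is specified by at most $N+1$ such points. Every threshold function on $\{0,1\}^N$ has integer weights of $\mathcal O(N\log N)$ bits [15]. So a slice has a code of polynomial length.

*Claim.* Let $P\subseteq\{0,1\}^N$ and $K\cap\mathrm{conv}\,P=\emptyset$. Then there is a union $P'$ of at most $1+\dim\mathrm{aff}\,P$ slices such that $P\subseteq P'\subseteq\mathrm{aff}\,P$ and $K\cap\mathrm{conv}\,P'=\emptyset$.

We use induction on the dimension, taking $P'=\emptyset$ if $P=\emptyset$. Put $A=\mathrm{aff}\,P$. If $K\cap A=\emptyset$, take $P'=A\cap\{0,1\}^N$.

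Otherwise, the interior of $\mathrm{conv}\,P$ in $A$ is open and misses $K$, so it misses the convex set $\mathrm{cl}(K\cap A)$. Hence some $\ell$, non-constant on $A$, is non-negative on $P$ and non-positive on $K\cap A$. Apply the induction hypothesis to $P_0=P\cap\{\ell=0\}$, and let $P'$ be the union of $P_0'$ and the slice given by $A$ and $\ell$. A convex combination of points of $P'$ lies in $A$. It either has $\ell>0$ or lies in $\mathrm{conv}\,P_0'$, and in both cases it is outside $K$. This proves the claim.

Let $\mathcal U_\Gamma$ consist of the sets $\phi^{-1}[P']$ over which $\Gamma$ is unsatisfiable, where $P'$ ranges over unions of at most $N+1$ slices. By the claim and Lemma 7, the resulting rules are sound and complete. They are closed under renaming, so a match is coded by a subset of $\Gamma$ and a list of slices.

From a code, we can enumerate the set $U=\phi^{-1}[P']$ and the conclusions in exponential time. To check validity of the code, we must check unsatisfiability over $U$. By Carathéodory's theorem, it suffices to consider the exponentially many subsets of $U$ with at most $N+1$ elements. For each of them, satisfiability is an existential sentence about the reals of polynomial size, which is decidable in polynomial space [3]. ∎

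Some negative cases of Theorem 13 reflect only the choice of primitives. For instance, the binary modality "$d(A)=1$ or $d(B)=1$" is not lexicographic, but it can be split into two thresholds. Curvature cannot be removed in this way.

**Theorem 21.** *Let $p$ be a non-constant polynomial with non-negative coefficients such that $Z=\{x\in(0,1)^r\mid p(x)=b\}$ is not contained in a hyperplane. Let $\Lambda$ be any similarity type for $\mathcal D$ that expresses both $d(A)=\frac13$ and $p(d(A_1),\dots,d(A_r))>b$. Then $\Lambda$ needs doubly exponentially many rules.*

*Proof.* Suppose not. By Lemma 16, all pp-definable sets have convex closures. Write the inequality and its negation as disjunctions of conjunctions of constraints. For each conjunction, the set of vectors $(d(A_1),\dots,d(A_r))$ compatible with it is pp-definable. Indeed, this vector and the joint distributions of the arguments of all constraints are rational linear functions of the joint distribution of the $A_i$.

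So within $[0,1]^r$, the closures of $\{p>b\}$ and $\{p\le b\}$ are finite unions of convex sets $K_i$ and $K_j'$, respectively. Each $K_i\cap K_j'$ is a convex subset of $\{p=b\}$. It thus has empty interior and lies in a hyperplane. For $x\in(0,1)^r$, the function $t\mapsto p(tx)$ is strictly increasing on $t>0$. Hence $Z$ lies in both closures, and is covered by finitely many hyperplanes.

On $(0,1)^r$ the gradient of $p$ is non-negative and non-zero, so $Z$ is a smooth hypersurface. One of the finitely many hyperplanes, say $H$, contains a non-empty open piece of $Z$. That piece is open in $H$, so $p=b$ on all of $H$.

The normal of $H$ is the gradient at a point of this piece. Thus $H=\{x\mid c\cdot x=\gamma\}$ with $c\ge0$, $c\ne0$ and $\gamma>0$. For any $x\in Z$, we therefore have $tx\in H$ for some $t>0$. Then $p(tx)=b=p(x)$, so $t=1$. Hence $Z\subseteq H$, a contradiction. ∎

Among the logics of Theorem 13, we can say exactly what a change of primitives achieves. Call a set *semilinear* if it is a Boolean combination of linear inequalities with real coefficients.

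**Corollary 22.** *A monotone semialgebraic modality $\heartsuit$ is expressible in some similarity type as in Theorem 13 that has tractable rules iff $S_\heartsuit$ is semilinear. In that case it can be expressed without negation, so that the translation extends to fixpoint formulas.*

*Proof.* Sets defined by linear decision lists are semilinear, and semilinearity is preserved by Boolean operations and affine preimages. So necessity follows from Theorem 13. Sufficiency is proved in the appendix. ∎

## 6 Games for Modal Steps

In the satisfiability game of [5], the universal player chooses a match and the existential player chooses a conclusion. One can instead let the existential player move first, as in [7]. She chooses a set $U$ over which the sequent is satisfiable, and her opponent chooses an element of $U$. For the example logics of [9], the polynomial bound on branching noted there allows us to restrict to sets $U$ of polynomial size. This gives games of singly exponential size, even where tractable rules do not exist. We show that the criterion of [9] reaches beyond all constructions of this kind.

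**Definition 23.** A *gadget* for a sequent $\Gamma$ is a finite parity game with an initial position, whose terminal positions are labelled with subsets of $V$. Given a valuation, the existential player wins at a terminal position iff its label is realized. We require that, for every valuation, she wins the gadget iff $\Gamma$ is satisfiable.

Let $\mathsf{Fair}_n(A_1^0,A_1^1,\dots,A_n^0,A_n^1)$ be the monotone modality
$$d\big(A_1^{w_1}\cap\dots\cap A_n^{w_n}\big)\ge2^{-n}\qquad\text{for all }w\in\{0,1\}^n.$$
If $A_i^0$ is the complement of $A_i^1$ for each $i$, it says that these events are independent fair coin tosses.

**Theorem 24.** *Let $\Lambda$ consist of the thresholds and all modalities $\mathsf{Fair}_n$, together with their duals.*

1. *The similarity type $\Lambda$ meets the one-step criterion of [9, 10], so its μ-calculus is in ExpTime.*
2. *There are sequents with two literals and $4n$ variables all of whose gadgets have at least $2^{2^{(1/6-o(1))n}}$ positions.*

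*Proof.* (1) Let $\Gamma$ have size $m$. A literal $\mathsf{Fair}_n$ is a conjunction of $2^n$ linear inequalities, and its dual is a disjunction of $2^n$ strict ones. There are at most $2^m$ ways to choose a disjunct for every dual literal. Each choice leaves a linear feasibility problem with $|U|$ unknowns and size $2^{\mathcal O(m)}\cdot\mathrm{poly}(|U|)$, which is solvable in time polynomial in that size.

(2) Put $N=2^n$ and $X=\{0,1\}^n\times\{0,1\}^n$. Let $\Gamma$ apply $\mathsf{Fair}_n$ once to the events $\{(x,y)\mid x_i=j\}$ and once to the events $\{(x,y)\mid y_i=j\}$. A subset $G\subseteq X$ is a bipartite graph with $N$ vertices on each side. The sequent is satisfiable over $G$ iff $G$ supports a distribution with uniform marginals. By the Birkhoff–von Neumann theorem, this holds iff $G$ has a perfect matching.

We turn a gadget with $s$ positions into a monotone circuit for this property. Whether a given terminal label is realized in $G$ is a disjunction of at most $N^2$ edge variables.

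By [6, 11], there is a deterministic safety automaton with $s^{\mathcal O(\log s)}$ states that reads sequences of priorities and has two properties:

- It accepts the infinite paths of every graph with at most $s$ vertices in which the highest priority on each cycle is even.
- It rejects every sequence whose highest recurring priority is odd.

Form its product with the gadget, keeping the terminal positions and their labels. For each $G$, this safety game has the same winner as the gadget. A positional winning strategy of the existential player never causes rejection, by the first property; here we regard her winning terminal positions as even loops. A winning strategy of her opponent forces either rejection or a terminal position that she loses, by the second.

A safety game with $M$ positions is solved by $M$ rounds of fixpoint iteration, each computed by $\mathcal O(M^2)$ monotone gates. We obtain a monotone circuit of size $s^{\mathcal O(\log s)}+sN^2$ for bipartite perfect matching. Every such circuit has size at least $2^{N^{1/3-o(1)}}$ [4, Theorem 1]. Hence $\log s\ge N^{1/6-o(1)}$. ∎

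## 7 Conclusion

We have shown that the graded and Presburger μ-calculi, and the probabilistic μ-calculus with polynomial inequalities, have no tractable one-step tableau rules. For finite semialgebraic extensions of the probabilistic μ-calculus, tractable rules exist exactly when all modalities are lexicographic. Up to a change of semialgebraic primitives, they exist exactly for semilinear modalities. The criterion of Hausmann and Schröder covers the negative examples, and it also covers a logic whose modal steps have no singly exponential parity gadgets.

Two questions remain open. Over integer weights, our classification is exact only for fragments of the Presburger μ-calculus that contain $\Diamond$, and it could be extended to all monotone modalities definable in Presburger arithmetic. Also, Theorem 24 uses unbounded arities, and we do not know whether some finite similarity type meets the one-step criterion without having small gadgets.

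## A Appendix: Omitted Proofs

*Normal form of systems* (cf. [2, Lemma 2.11]). Introduce variables for $1$ and $0$ by the conditions $e=1$ and $o+o=o$. A rational linear inequality can then be written as $\sum_ia_ix_i\le\sum_ib_ix_i$ with natural coefficients. Choose an integer $M\ge2$ that exceeds both sums of coefficients.

Define $u_i=x_i/M$ by requiring that $M$ copies of $u_i$ add up to $x_i$. Obtain $s=\sum_ia_iu_i$ and $t=\sum_ib_iu_i$ by repeated addition. Finally, require $s+z=t$ for a fresh variable $z$. All partial sums lie in $[0,1]$, so the new conditions are solvable exactly when the inequality holds. ∎

*Sufficiency in Corollary 22.* Let $S=S_\heartsuit$ be semilinear. Since $S$ is definable without parameters, Tarski's transfer principle lets us take the coefficients of the linear inequalities to be real algebraic.

Let $C$ be the cone generated by the differences $e_w-e_v$ of unit vectors, for $v\le w$ in $\{0,1\}^r$. If $d,d'\in\Sigma_r$ and $d'-d\in C$, then $d'$ gives each up-set at least as much mass as $d$ does. By Strassen's theorem [17], $d$ and $d'$ then have a coupling supported on pairs $v\le w$. Monotonicity of $\heartsuit$ therefore gives $S=(S+C)\cap\Sigma_r$.

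Write $S$ as a finite union of non-empty sets $P$, each defined by a conjunction of strict and non-strict linear inequalities. By Fourier–Motzkin elimination, $P+C$ is also defined by such a conjunction, with algebraic coefficients. Consider one of its inequalities, $c\cdot x>b$ or $c\cdot x\ge b$. Since $P+C$ is non-empty and closed under adding elements of $C$, we have $c_v\le c_w$ whenever $v\le w$.

Hence $c$ is a constant plus a non-negative combination of indicator functions of up-sets. On $\Sigma_r$, the inequality thus reads $\sum_ja_jd(B_j)>b'$ or $\sum_ja_jd(B_j)\ge b'$, where $a_j\ge0$ and each $B_j$ is a positive Boolean combination of the arguments of $\heartsuit$.

These inequalities are monotone, semialgebraic and lexicographic modalities, and so are their duals. Finitely many of them express $\heartsuit$ without negation. Together with the thresholds, they have tractable rules by Theorem 13. ∎
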